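# Eigenvalues of Matrices Arising from Interior-Point Methods for Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the nonnegative orthant, the unreduced 3×3 block matrix of an interior-point method is known to remain well conditioned under regularity assumptions. We determine the size of its eigenvalues for convex quadratic programs over an arbitrary proper cone, with an arbitrary logarithmically homogeneous self-concordant barrier of parameter $\nu$. We assume only strict primal and dual feasibility and independent equality constraints, and we equilibrate the third block row. On the central path, the modulus of every eigenvalue is given, within a factor $O(\nu)$, by a quantity that does not involve the barrier. As the barrier parameter $\mu$ tends to zero, the number of eigenvalues of order $\mu$ equals the dimension of the solution set. The others stay away from zero if and only if the optimality conditions admit a Lipschitz error bound at a relative interior solution. In particular, the condition number is bounded if and only if the solution map is isolated calm. For symmetric cones, the condition number is either bounded or grows at least like $\mu^{-1/3}$, and this exponent is attained. For hyperbolicity cones with their standard barrier, we prove that the central path is analytic at $\mu=0$ if and only if a strictly complementary solution exists, in which case every eigenvalue has order $\mu$ or $1$.

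**Keywords.** interior-point methods, cone optimization, indefinite linear systems, eigenvalue bounds, condition number, error bounds, hyperbolic programming

## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be a proper cone (closed, convex, pointed, with nonempty interior) with dual cone $\mathcal K^*$. Let $H$ be symmetric and positive semidefinite, and let $J\in\mathbb R^{m\times n}$. We study the primal-dual pair

$$\min_x\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx=b,\ \ x\in\mathcal K,\tag{1.1a}$$

$$\max_{x,y,z}\ b^Ty-\tfrac12x^THx\quad\text{subject to}\quad J^Ty+z-Hx=c,\ \ z\in\mathcal K^*.\tag{1.1b}$$

For $\mathcal K=\mathbb R^n_+$, Greif, Moulding and Orban (2014) argued that the unreduced Newton matrix has a better spectrum than the matrices obtained from it by block elimination. Their bounds on the outer eigenvalues are tight, but the eigenvalues near zero, which decide the conditioning, proved much harder to estimate. They ended by asking whether their results extend to cone optimization.

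We answer this question for every proper cone, under Assumption 2.1 (strict feasibility and full row rank) and with the third block row equilibrated. The eigenvalues near zero turn out to measure the sensitivity of the optimization problem, and nothing else.

1. On the central path, the $k$th smallest eigenvalue in modulus is determined, within a factor $O(\nu)$, by the radius of a $k$-dimensional ball of approximate solutions (Theorem 3.4). The order of this factor is sharp on both sides.
2. If the solution set has dimension $d$, exactly $d$ eigenvalues have order $\mu$. The next one is $\Omega(\mu^{(1-\gamma)/(1+\gamma)})$ if and only if an error bound of order $\gamma$ holds at a relative interior solution (Theorem 4.1). Bounded conditioning is therefore equivalent to isolated calmness. It requires neither strict complementarity nor nondegeneracy.
3. For symmetric cones, no growth rate of the condition number lies strictly between $1$ and $\mu^{-1/3}$ (Theorem 4.4).
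4. For hyperbolicity cones with their standard barrier, strict complementarity is equivalent to analyticity of the central path at $\mu=0$. It implies a two-cluster spectrum and a Lipschitz error bound at relative interior solutions (Theorem 5.2).

In §2 we define the matrices and review earlier work. The eigenvalue bounds are proved in §3, and their asymptotic consequences in §4. Hyperbolicity cones are treated in §5. Examples are given in §6, and §7 concludes.

## 2. Background and Preliminaries

Write $w=(x,y)$ and

$$A=\begin{bmatrix}H&-J^T\\J&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix},\qquad E=\begin{bmatrix}I\\0\end{bmatrix}.$$

The *residual* of a pair $(w,z)$ is $p=Aw+q-Ez$. The pair is *feasible* if $x\in\mathcal K$, $z\in\mathcal K^*$ and $p=0$. It is a *solution* if in addition $x^Tz=0$. For a feasible pair, $w$ determines $z$, and we often omit $z$. We write $\|h\|_B^2=h^TBh$. Any two pairs, with residuals $p$ and $p'$, satisfy

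$$x^Tz'+x'^Tz+\|x-x'\|_H^2=x^Tz+x'^Tz'+(w-w')^T(p-p').\tag{2.1}$$

**Assumption 2.1.** *The matrix $J$ has full row rank $m\ge1$, some feasible pair has $x\in\operatorname{int}\mathcal K$ and $z\in\operatorname{int}\mathcal K^*$, and $\|A\|\le1$.*

The last condition is a normalization, obtained by dividing $H,J,b,c$ by a common constant. Assumption 2.1 is in force throughout.

### 2.1. Primal-Dual Interior-Point Methods

Let $F$ be a logarithmically homogeneous self-concordant barrier for $\mathcal K$ with parameter $\nu\ge1$. For each $\mu>0$ there is a unique feasible pair with $z=-\mu\nabla F(x)$. These pairs form the *central path*. Set

$$W=\mu\nabla^2F(x),\qquad g=\nu\mu.$$

We use the following standard properties (Nesterov and Nemirovskii, 1994, Chapter 2):

$$Wx=z,\qquad x^Tz=g,\tag{2.2a}$$

$$\|h\|_W\le\sqrt\mu\ \Rightarrow\ x+h\in\mathcal K,\qquad \|h\|_{W^{-1}}\le\sqrt\mu\ \Rightarrow\ z+h\in\mathcal K^*,\tag{2.2b}$$

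$$\sqrt\mu\,\|x'\|_W\le z^Tx'\ \ (x'\in\mathcal K),\qquad \sqrt\mu\,\|z'\|_{W^{-1}}\le x^Tz'\ \ (z'\in\mathcal K^*).\tag{2.2c}$$

The last line follows by pairing the inclusions in (2.2b) with $z'$ and $x'$.

### 2.2. Block Forms of the Newton System

The Newton equations have the form $A\Delta w-E\Delta z=r_1$ and $W\Delta x+\Delta z=r_2$. Define

$$\tilde X=(I+W)^{-1},\qquad \tilde Z=I-\tilde X.$$

Substitute $\Delta z=\tilde Z^{1/2}\zeta$ and multiply the last equation by $-\tilde X\tilde Z^{-1/2}$. In the unknowns $(\Delta x,-\Delta y,\zeta)$ this gives the symmetric unreduced matrix $\hat K_3$. Eliminating $\zeta$ gives $K_2$:

$$\hat K_3=\begin{bmatrix}H&J^T&-\tilde Z^{1/2}\\J&0&0\\-\tilde Z^{1/2}&0&-\tilde X\end{bmatrix},\qquad K_2=\begin{bmatrix}H+W&J^T\\J&0\end{bmatrix}.\tag{2.3}$$

For the orthant, $W=X^{-1}Z$ with $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. Then $\hat K_3$ is the symmetrized matrix of Greif et al. (2014) with its third block row and column scaled by $(X+Z)^{-1/2}$.

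The matrix

$$M=A+EWE^T$$

differs from $K_2$ only in the sign of its second block column. We denote its singular values by $\sigma_1\le\dots\le\sigma_{n+m}$. We order the eigenvalues of $\hat K_3$ so that $|\theta_1|\le\dots\le|\theta_{2n+m}|$. Spectral condition numbers are denoted by $\kappa$.

### 2.3. Related Work

For the orthant, Morini, Simoncini and Tani (2016) completed the inner bounds of Greif et al. (2014). Ghannad, Orban and Saunders (2022) gave a scaled 2×2 formulation whose condition number is bounded under regularity assumptions. Arrizabalaga and Manchester (2026) use a parametrization with a spectrally bounded Newton matrix. The block $\tilde X$ is the derivative of the barrier-based smoothed projection studied by Chua and Hien (2015).

For semidefinite programs, Alizadeh, Haeberly and Overton (1998) proved that the unreduced Jacobian is nonsingular at a strictly complementary, nondegenerate solution. Chan and Sun (2008) showed that nondegeneracy is equivalent to nonsingularity of all generalized Jacobians of the nonsmooth optimality conditions. Toh (2004) and Chiu and Zhang (2024) constructed well-conditioned reformulations under strict complementarity and further assumptions. Renegar (1996) bounded the conditioning of barrier Hessians through the distance to ill-posedness, and Xiong and Freund (2024) related those Hessians to level-set geometry. We know of no earlier two-sided estimate of every eigenvalue, or necessary and sufficient condition for bounded conditioning, that applies to general cones.

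Isolated calmness for $C^2$-cone reducible problems is characterized by Ding, Sun and Zhang (2017). Recent error bounds under strict complementarity are due to Ding, Lu and Yang (2026) and Li et al. (2026). Analyticity of the semidefinite central path under strict complementarity was proved by Halická (2002) and by Preiß and Stoer (2004). See Mohammad-Nezhad, Sampourmahani and Terlaky (2026) for the theory without it. For hyperbolicity cones, Nesterov and Tunçel (2016) analyze the end of the path under a sharpness assumption. The extension of analyticity to these cones appears to be new.

### 2.4. Notation and Further Definitions

Asymptotic notation refers to $\mu\downarrow0$. Its constants, and generic constants $C$, may depend on the problem and the barrier. Let

$$\mathcal L(g)=\{w:\ (w,z)\text{ is feasible and }x^Tz\le g\},\qquad \mathcal S=\mathcal L(0),\qquad d=\dim\mathcal S.$$

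These sets are convex, because $x^Tz=w^T(Aw+q)$ at feasible pairs. They are compact, as (2.1) with a strictly feasible pair shows. Hence the central path is bounded as $\mu\downarrow0$, and its limit points lie in $\mathcal S$.

For $x'\in\mathcal K$ and $z'\in\mathcal K^*$, with residual $p'$, define

$$\begin{aligned}\Gamma_g(w',z')&=x'^Tz'+\max_{w\in\mathcal L(g)}(w'-w)^Tp'\\&=\max_{w\in\mathcal L(g)}\big\{x^Tz'+x'^Tz+\|x-x'\|_H^2-x^Tz\big\}.\end{aligned}\tag{2.4}$$

The first expression is the duality gap, corrected for the effect of infeasibility across the level set. The second follows from (2.1) and shows that $\Gamma_g$ is convex. The construction is akin to the function of Fitzpatrick (1988).

**Definition 2.1 (Radii).** *Let $\mathcal N(g,\eta)$ be the set of $w'$ with $x'\in\mathcal K$ for which some $z'\in\mathcal K^*$ satisfies $\|p'\|\le\eta$ and $\Gamma_g(w',z')\le g$. For $1\le k\le n+m$, set*

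$$r_k(g)=\sup\{r>0:\ \mathcal N(g,g/r)\text{ contains a $k$-dimensional Euclidean ball of radius }r\}.$$

The set $\mathcal N(g,\eta)$ is convex and contains $\mathcal N(g,0)=\mathcal L(g)$. No barrier enters this definition.

Let $\mathcal T(w)=\{Aw+q-Ez:\ z\in\mathcal K^*,\ x^Tz=0\}$ if $x\in\mathcal K$, and $\mathcal T(w)=\emptyset$ otherwise. This operator is maximal monotone, and $p\in\mathcal T(w)$ means that $w$ solves the problem with data $q-p$.

**Definition 2.2 (Error bound).** *An error bound of order $\gamma\in(0,1]$ holds at $\bar w\in\mathcal S$ if, for some $C$,*

$$\operatorname{dist}(w,\mathcal S)\le C\|p\|^\gamma\quad\text{for all $w$ near $\bar w$ and all }p\in\mathcal T(w).\tag{2.5}$$

*If $\mathcal S=\{\bar w\}$ and this holds with $\gamma=1$, the solution map is isolated calm.*

## 3. Analysis of the Unreduced System

### 3.1. Inertia and Comparison with the 2×2 System

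The two lemmas of this subsection hold for every symmetric positive definite $W$.

**Lemma 3.1.** *The inertia of $\hat K_3$ is $(n,n+m,0)$, and*

$$\tfrac19\min\{1,\sigma_k\}\le|\theta_k|\le\min\{2,\sigma_k\}\quad(k\le n+m),\qquad \tfrac14\le|\theta_k|\le2\quad(k>n+m).$$

*Proof.* The Schur complement of the negative definite block $-\tilde X$ is $K_2$, which has inertia $(n,m,0)$. This gives the inertia. The matrix $\begin{bmatrix}0&-\tilde Z^{1/2}\\-\tilde Z^{1/2}&-\tilde X\end{bmatrix}$ has the eigenvalue $-1$ and the eigenvalues of $\tilde Z$. Therefore $\|\hat K_3\|\le\|A\|+1\le2$.

Up to the sign of $\Delta y$, the matrix $\hat K_3$ maps $(v,\zeta)$, with $v=(\Delta x,\Delta y)$, to

$$(Av-E\tilde Z^{1/2}\zeta,\ -\tilde Z^{1/2}\Delta x-\tilde X\zeta).$$

For $\zeta=-\tilde X^{-1}\tilde Z^{1/2}\Delta x$ the image is $(Mv,0)$. The minimax principle gives $|\theta_k|\le\sigma_k$.

Conversely, given a right-hand side $(r,t)$, let $u=E\tilde Z^{1/2}t$, $r'=r-(I-A)u$ and $v'=M^{-1}r'$. Substitution shows that the solution is

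$$(v,\zeta)=\big(v',\,-\tilde Z^{1/2}E^T(I-A)v'\big)-\big(u,\ t+\tilde Z^{1/2}E^Tr'\big).$$

Thus $\hat K_3^{-1}=B_1M^{-1}B_2+B_0$, where $\|B_1\|,\|B_2\|\le\sqrt5$ and $\|B_0\|\le\sqrt2+\sqrt5<4$. It follows that $1/|\theta_k|\le4+5/\sigma_k$ for $k\le n+m$, and $1/|\theta_k|\le4$ for larger $k$. ∎

The next lemma detects small singular values. It allows a residual that is small only in the norm $\|\cdot\|_{W^{-1}}$.

**Lemma 3.2.** *Let $V$ be a $k$-dimensional subspace. Suppose that every unit vector $v\in V$ satisfies $Mv=p+Eh$ for some $p,h$ with $\|p\|\le\alpha^2$ and $\|h\|_{W^{-1}}\le\beta$. Then $\sqrt{\sigma_k}\le\alpha+\beta$.*

*Proof.* Let $P$ be the orthogonal projector onto the span of the right singular vectors for $\sigma_k,\dots,\sigma_{n+m}$. Then $\|PM^{-1}\|=1/\sigma_k$. Since $EWE^T\preceq\frac12(M+M^T)$, we have

$$M^{-1}EWE^TM^{-T}\preceq\tfrac12(M^{-1}+M^{-T}).$$

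Consequently $\|PM^{-1}EW^{1/2}\|^2\le1/\sigma_k$. By a dimension count, $V$ contains a unit vector with $Pv=v$. For this vector,

$$1=\|PM^{-1}(p+Eh)\|\le\alpha^2/\sigma_k+\beta/\sqrt{\sigma_k},$$

which implies the claim. ∎

### 3.2. Eigenvalue Bounds

From now on $(w,z)$ is the central point with parameter $\mu$, unless stated otherwise. We first turn almost-null vectors of $M$ into approximate solutions.

**Lemma 3.3.** *Let $v=(\Delta x,\Delta y)$ satisfy $\|v\|\,\|Mv\|\le\mu$, and set $w'=w+v$ and $z'=z-W\Delta x$. Then $x'\in\mathcal K$, $z'\in\mathcal K^*$, and*

$$p'=Mv,\qquad x'^Tz'\le g,\qquad\Gamma_g(w',z')\le5g.$$

*Moreover, $\bar x^Tz'+x'^T\bar z\le2g$ for every solution $(\bar w,\bar z)$.*

*Proof.* The formula for $p'$ is immediate. We have $\|\Delta x\|_W^2+\|\Delta x\|_H^2=v^TMv\le\mu$. By (2.2b), $x\pm\Delta x\in\mathcal K$ and $z\pm W\Delta x\in\mathcal K^*$. By (2.2a), $x'^Tz'=g-\|\Delta x\|_W^2$.

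Let $w''\in\mathcal L(g)$ have gap $g''$. Since $2x-x'\in\mathcal K$ and $2z-z'\in\mathcal K^*$,

$$x''^Tz'+x'^Tz''\le2(x''^Tz+x^Tz'').$$

Also $\|x'-x''\|_H^2\le2\|x-x''\|_H^2+2\mu$. By (2.1), the expression in braces in (2.4) is at most $2(g+g'')+2\mu-g''\le5g$. The last assertion follows from the displayed inequality and (2.1) with $g''=0$. ∎

**Theorem 3.4.** *For every $\mu>0$ and $1\le k\le n+m$, with $g=\nu\mu$,*

$$\frac{1}{25\nu}\,\frac{g}{r_k(g)^2}\ \le\ \sigma_k\ \le\ 9\nu\,\frac{g}{r_k(g)^2}.\tag{3.1}$$

*Consequently,*

$$\frac1{225}\min\Big\{1,\frac{g}{\nu\,r_k(g)^2}\Big\}\ \le\ |\theta_k|\ \le\ \min\Big\{2,\frac{9\nu g}{r_k(g)^2}\Big\},$$

*and the remaining $n$ eigenvalues of $\hat K_3$ have modulus in $[\frac14,2]$.*

*Proof.* By Lemma 3.1 it suffices to prove (3.1).

*Lower bound.* Let $V$ be a $k$-dimensional subspace on which $\|Mv\|\le\sigma_k\|v\|$. Lemma 3.3 applies to every $v\in V$ with $\|v\|\le\sqrt{\mu/\sigma_k}$. Fix a solution $(\bar w,\bar z)$, at which both $\Gamma_g$ and the residual vanish. By convexity, the pairs $\frac15(w',z')+\frac45(\bar w,\bar z)$ satisfy $\Gamma_g\le g$. Their $w$-components fill a $k$-dimensional ball of radius $r=\frac15\sqrt{\mu/\sigma_k}$. Their residuals have norm at most $\frac15\sqrt{\mu\sigma_k}\le g/r$. Hence $r_k(g)\ge r$.

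*Upper bound.* Suppose that $\mathcal N(g,g/r)$ contains a ball with center $w_0$, radius $r$ and $k$-dimensional direction space $V$. Let $w'$ lie in this ball, with associated $z'$ and $p'$. The central point belongs to $\mathcal L(g)$, so (2.4) gives $x^Tz'+x'^Tz\le2g$. Using $Wx=z$ and (2.2c), we obtain

$$M(w'-w)=p'+E(z'+Wx')-2Ez,\qquad \|z'+Wx'\|_{W^{-1}}\le 2g/\sqrt\mu .$$

For a unit vector $v\in V$, apply this to $w'=w_0\pm rv$, subtract, and divide by $2r$. The hypothesis of Lemma 3.2 then holds with $\alpha=\sqrt g/r$ and $\beta=2\sqrt{\nu g}/r$. Thus $\sqrt{\sigma_k}\le3\sqrt{\nu g}/r$. ∎

Algorithms work near the path, and with various scalings. The bounds persist for any scaling matrix that is spectrally equivalent to $W$.

**Corollary 3.5.** *If $\chi^{-1}W\preceq W'\preceq\chi W$, then replacing $W$ by $W'$ changes each $\sigma_k$ by a factor of at most $9\chi$.*

*Proof.* Let $M'=A+EW'E^T$, and let $v$ be a unit vector in the subspace $V$ of the lower-bound proof. Then $M'v=Mv+E(W'-W)\Delta x$, and

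$$\|(W'-W)\Delta x\|_{W'^{-1}}\le2\sqrt\chi\,\|\Delta x\|_W\le2\sqrt{\chi\sigma_k}.$$

Apply Lemma 3.2 to $M'$, and then exchange the roles of $W$ and $W'$. ∎

## 4. Asymptotic Behavior

### 4.1. Eigenvalues and Error Bounds

**Theorem 4.1.**

(a) *For $k\le d$ we have $|\theta_k|=\Theta(\mu)$, whereas $|\theta_{d+1}|/\mu\to\infty$.*

(b) *For each $\gamma\in(0,1]$, the following statements are equivalent.*

1. *$|\theta_{d+1}|=\Omega\big(\mu^{(1-\gamma)/(1+\gamma)}\big)$.*
2. *An error bound of order $\gamma$ holds at every point of $\operatorname{ri}\mathcal S$.*
3. *An error bound of order $\gamma$ holds at some point of $\operatorname{ri}\mathcal S$.*
4. *At some $\bar w\in\operatorname{ri}\mathcal S$, (2.5) holds when restricted to those $w$ with $\|w-\bar w\|\le3\operatorname{dist}(w,\mathcal S)$.*

*Proof.* By Lemma 3.1 we may replace $|\theta_k|$ by $\sigma_k$. Let $\mathcal D$ be the direction space of $\mathcal S$, and let $Q$ be the orthogonal projector onto $\mathcal D^\perp$. Near $\bar w\in\operatorname{ri}\mathcal S$ we have $\operatorname{dist}(w,\mathcal S)=\|Q(w-\bar w)\|$.

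*Part (a).* If $d\ge1$, then $\mathcal S$ contains a fixed $d$-dimensional ball, and (3.1) gives $\sigma_d=O(\mu)$.

Suppose next that $\sigma_k\le\mu/R^2$ along a sequence $\mu\downarrow0$, with $R$ fixed. Lemma 3.3 yields $k$-dimensional balls of radius $R$, centered on the path, whose points have gap at most $g$ and residual norm at most $\mu/R$. A subsequence converges to a $k$-dimensional ball of radius $R$ contained in $\mathcal S$. This is impossible if $k>d$, and also if $R$ exceeds the diameter of $\mathcal S$. Part (a) follows.

*Part (b).* The implications 2 ⇒ 3 ⇒ 4 are trivial.

*4 ⇒ 1.* Let $r=\sqrt{\mu/\sigma_{d+1}}$, which tends to zero by (a). By a dimension count there is $v\in\mathcal D^\perp$ with $\|v\|=r$ and $\|Mv\|\le\mu/r$. Choose its sign so that the pair $(w',z')$ of Lemma 3.3 has $\|Q(w'-\bar w)\|\ge r$.

We now remove the component of $w'-\bar w$ along $\mathcal S$. Since $w'$ is bounded and $\bar w\in\operatorname{ri}\mathcal S$, there is a fixed $\omega\in(0,1)$ for which

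$$\tilde w=\bar w-\frac{\omega}{1-\omega}(I-Q)(w'-\bar w)\in\mathcal S.$$

Set $(w'',z'')=\omega(w',z')+(1-\omega)(\tilde w,\tilde z)$. Then $w''-\bar w=\omega Q(w'-\bar w)$. This vector tends to zero and has norm at least $\omega r$. Lemma 3.3 gives

$$\|p''\|\le\mu/r,\qquad x''^Tz''\le\omega^2g+2\omega(1-\omega)g\le g.$$

Next we restore exact complementarity, by the argument of Brøndsted and Rockafellar (1965). Let $\delta=\omega r/2$ and $t=\delta^2/g$. By Minty's theorem there are $\hat w$ and $\hat p\in\mathcal T(\hat w)$ with $\hat w+t\hat p=w''+tp''$. Identity (2.1) gives $(\hat w-w'')^T(\hat p-p'')\ge-g$. Therefore

$$\|\hat w-w''\|\le\delta,\qquad\|\hat p-p''\|\le g/\delta.$$

It follows that $\hat w\to\bar w$, and that

$$\operatorname{dist}(\hat w,\mathcal S)\ge\tfrac12\|w''-\bar w\|\ge\delta,\qquad\|\hat w-\bar w\|\le\tfrac32\|w''-\bar w\|.$$

Statement 4 thus applies to $\hat w$ and gives $r\le C(\mu/r)^\gamma$. Hence $r=O(\mu^{\gamma/(1+\gamma)})$, which is statement 1.

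*1 ⇒ 2.* Let $\beta=\gamma/(1+\gamma)$. By (3.1), $r_{d+1}(g)\le C_1g^\beta$ for small $g$. Fix $\bar w\in\operatorname{ri}\mathcal S$. There is $c_0>0$ such that, for every $w$ within distance one of $\mathcal L(1)$, the pyramid $\operatorname{conv}(\mathcal S\cup\{w\})$ contains a $(d+1)$-dimensional ball of radius $c_0\|Q(w-\bar w)\|$. In particular,

$$\|Q(w-\bar w)\|\le r_{d+1}(g)/c_0\qquad(w\in\mathcal L(g),\ g\le1).\tag{4.1}$$

Let $w'$ be close to $\bar w$, let $p'\in\mathcal T(w')$ with associated $z'$, and suppose $\delta=\operatorname{dist}(w',\mathcal S)>0$. Let $\tilde w$ be the projection of $w'$ onto $\mathcal S$. For a fixed $\epsilon>0$, we have $\tilde w+h\in\mathcal S$ whenever $h\in\mathcal D$ and $\|h\|\le\epsilon$. Monotonicity gives $(w'-\tilde w-h)^Tp'\ge0$ for all such $h$, so

$$\|(I-Q)p'\|\le\delta\|p'\|/\epsilon.\tag{4.2}$$

Define $g$ by $C_1g^\beta=c_0\delta/2$, so that $r_{d+1}(g)\le c_0\delta/2$. Split $(w'-w)^Tp'$ into its parts in $\mathcal D^\perp$ and $\mathcal D$. Then (4.1), (4.2) and $x'^Tz'=0$ give

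$$\Gamma_g(w',z')\le C_2\,\delta\|p'\|.$$

If $\delta\|p'\|\le g/\max\{C_2,c_0\}$, then $w'\in\mathcal N(g,g/(c_0\delta))$. This convex set also contains $\mathcal S$, and hence a $(d+1)$-dimensional ball of radius $c_0\delta$. That contradicts $r_{d+1}(g)\le c_0\delta/2$. So $\|p'\|$ is at least a constant multiple of $g/\delta$, and thus of $\delta^{1/\beta-1}=\delta^{1/\gamma}$. ∎

**Corollary 4.2.** *The condition number $\kappa(\hat K_3)$ is always $O(1/\mu)$. It is bounded if and only if the solution map is isolated calm. If some solution has $\bar z\ne0$, then $\kappa(K_2)=\Theta\big(\kappa(\hat K_3)/\mu\big)$.*

*Proof.* The first two assertions follow from Theorem 4.1 and $\frac14\le\|\hat K_3\|\le2$.

Testing $M$ on a vector $(0,\Delta y)$ shows that $\sigma_1\le1$, so $\kappa(\hat K_3)=\Theta(1/\sigma_1)$. It remains to show that $\|W\|=\Theta(1/\mu)$. The upper bound follows from (2.2c), because $\mathcal K$ spans $\mathbb R^n$. For the lower bound, (2.1) gives $x^T\bar z\le g$, and then (2.2b) and (2.2c) give $z-\bar z/\nu\in\mathcal K^*$. Since $\mathcal K^*$ is pointed, $z$ stays away from zero. Finally, $\|z\|^2=\|Wx\|^2\le g\|W\|$. ∎

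Thus, whenever some solution has a nonzero multiplier $\bar z$, block elimination costs exactly a factor of order $1/\mu$, for every cone.

**Remark 1.** If $\mathcal K$ is polyhedral, an error bound of order one always holds (Robinson, 1981). All eigenvalues then have order $\mu$ or $1$, and $\kappa(\hat K_3)$ is bounded exactly when the primal-dual solution is unique.

### 4.2. Semialgebraic and Symmetric Cones

**Corollary 4.3.** *If $\mathcal K$ is semialgebraic, there are rational numbers $\alpha_k\in[0,1]$, independent of the barrier, such that $|\theta_k|=\Theta(\mu^{\alpha_k})$ for every $k$.*

*Proof.* By the Tarski–Seidenberg theorem, the positive function $r_k$ is semialgebraic. It is therefore asymptotic to a multiple of a rational power of $g$. Apply Theorems 3.4 and 4.1(a). ∎

The barrier itself need not be semialgebraic here. For symmetric (homogeneous and self-dual) cones, which include products of orthants, second-order cones and semidefinite cones, some exponents cannot occur.

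**Theorem 4.4.** *If $\mathcal K$ is symmetric, then $\alpha_{d+1}=0$ or $\alpha_{d+1}\ge\frac13$. In particular, $\kappa(\hat K_3)$ is either bounded or $\Omega(\mu^{-1/3})$.*

*Proof.* Let $\Pi$ be the projection onto $\mathcal K\times\mathbb R^m$, and let $\Phi(w)=w-\Pi(w-Aw-q)$. The characterization and nonexpansiveness of $\Pi$ give

$$p\in\mathcal T(w)\ \Rightarrow\ \|\Phi(w)\|\le\|p\|,\qquad (I-A)\Phi(w)\in\mathcal T(w-\Phi(w)).\tag{4.3}$$

Projection onto a symmetric cone is strongly semismooth (Sun and Sun, 2008). Hence, at $\bar w\in\operatorname{ri}\mathcal S$,

$$\Phi(\bar w+h)=\Phi'(\bar w;h)+O(\|h\|^2),$$

where $\Phi'(\bar w;\cdot)$ is continuous and positively homogeneous.

Suppose first that $\Phi'(\bar w;h)\ne0$ for all unit vectors with $\|h\|\le3\|Qh\|$. By compactness and (4.3), statement 4 of Theorem 4.1 holds with $\gamma=1$. Hence $\alpha_{d+1}=0$.

Otherwise $\Phi(\bar w+th)=O(t^2)$ for one such $h$. By (4.3), there are points converging to $\bar w$ whose distance from $\mathcal S$ is at least $t/3-O(t^2)$ and at which $\mathcal T$ has an element of norm $O(t^2)$. No error bound of order $\gamma>\frac12$ can then hold at $\bar w$. Theorem 4.1 gives $\alpha_{d+1}\ge\frac13$. ∎

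## 5. Hyperbolicity Cones

Let $\pi$ be a homogeneous polynomial of degree $\nu$ that is hyperbolic in a direction $e$ with $\pi(e)=1$. This means that the roots $\lambda_1(x)\le\dots\le\lambda_\nu(x)$ of $t\mapsto\pi(x-te)$ are real for every $x$. In this section $\mathcal K=\{x:\lambda_1(x)\ge0\}$, assumed pointed, and $F=-\log\pi$. This is a barrier with parameter $\nu$ (Güler, 1997).

We use the theorem of Helton and Vinnikov (2007), in the form given by Lewis, Parrilo and Ramana (2005). *For any $a,a'\in\mathbb R^n$ there are symmetric $\nu\times\nu$ matrices $S,U$ such that, for all real $s,t$, the numbers $\lambda_j(sa+ta')$ are the eigenvalues of $sS+tU$.* It implies that $\lambda_1$ is concave, and that every $\lambda_j$ is Lipschitz and nondecreasing along $\mathcal K$. We do not assume a matrix representation of the whole cone.

A solution $(w^*,z^*)$ is *strictly complementary* if

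$$z^*\in\operatorname{ri}\mathcal C,\qquad\text{where }\ \mathcal C=\mathcal K^*\cap(x^*)^\perp.$$

For the orthant and the semidefinite cone this is the usual notion. Fix such a solution, and let $\ell$ be the number of indices with $\lambda_j(x^*)=0$. The tangent cone of $\mathcal K$ at $x^*$ is $\mathcal C^*$, and its lineality space is $\Lambda=\mathcal C^\perp$. Set $\mathcal G=\mathcal K\cap\Lambda$ and $U_0=\operatorname{span}\mathcal G$, and choose complements so that

$$\Lambda=U_0\oplus U_1,\qquad\mathbb R^n=\Lambda\oplus U_2 .$$

### 5.1. The Cone near a Face

Part (b) of the next lemma is a vanishing-order property of the kind familiar from the theory of hyperbolic differential operators.

**Lemma 5.1.** *Let $s\in U_0$, $u\in U_1$ and $v\in U_2$ denote variables.*

(a) *We have $x^*\in\operatorname{ri}\mathcal G$.*

(b) *There is a polynomial $P$ such that $\pi(s+\tau u+\tau^2v)=\tau^{2\ell}P(s,u,v,\tau)$.*

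(c) *For every $C_0$ there is $C$ such that, if $s+u+v\in\mathcal K$, $\|s\|\le C_0$ and $\varepsilon=(z^*)^Tv\le1$, then $\varepsilon\ge0$, $\|v\|\le C\varepsilon$ and $\|u\|\le C\sqrt\varepsilon$.*

*Proof.* If $\ell=0$, then $x^*$ is interior and $U_0=\mathbb R^n$, so there is nothing to prove. Let $\ell\ge1$.

Take $h\in\Lambda$, and represent $x^*$ and $h$ by matrices

$$S=\begin{bmatrix}S_{11}&0\\0&0\end{bmatrix},\qquad U=\begin{bmatrix}U_{11}&U_{12}\\U_{12}^T&U_{22}\end{bmatrix},$$

where $S_{11}\succ0$ and $U_{22}$ has order $\ell$. Both $h$ and $-h$ are tangent to $\mathcal K$, so $\lambda_1(x^*\pm\tau h)\ge-o(\tau)$. This forces $U_{22}=0$. Second-order eigenvalue perturbation now shows that the $\ell$ smallest eigenvalues of $S+\tau U$ are $O(\tau^2)$, and that

$$\psi(h):=\lim_{\tau\to0}\frac{-\lambda_1(x^*+\tau h)}{\tau^2}=\|S_{11}^{-1/2}U_{12}\|^2.$$

If $\psi(h)=0$, then $U_{12}=0$. In that case $x^*\pm\tau h\in\mathcal G$ for small $\tau$, so $h\in U_0$.

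(a) If $h\in\mathcal G$, then $U\succeq0$ and $U_{22}=0$, so $U_{12}=0$. Hence $x^*-\tau h\in\mathcal G$ for small $\tau>0$, which proves (a).

(b) Let $s\in\operatorname{ri}\mathcal G$. Each of $s$ and $x^*$ dominates a positive multiple of the other in the order of $\mathcal K$. They therefore have the same $\mathcal C$ and the same $\ell$. The argument above, applied at $s$, and Lipschitz continuity show that $\lambda_j(s+\tau u+\tau^2v)=O(\tau^2)$ for $j\le\ell$. So the coefficients of $\tau^0,\dots,\tau^{2\ell-1}$ in $\pi(s+\tau u+\tau^2v)$ vanish on an open set of $(s,u,v)$, and hence identically.

(c) We have $v\in\mathcal K+\Lambda\subset\mathcal C^*$. Since $z^*\in\operatorname{ri}\mathcal C$, it is positive on $\mathcal C^*\setminus\Lambda$, and in particular on the nonzero points of the closed cone $\mathcal C^*\cap U_2$. This gives $\varepsilon\ge0$ and $\|v\|\le C\varepsilon$.

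The convex functions $u\mapsto-\lambda_1(x^*+\tau u)/\tau^2$ converge pointwise on $U_1$, and therefore uniformly on its unit sphere. The limit $\psi$ is continuous and positive there. Together with concavity of $\lambda_1$ along rays, this gives $c_1>0$ with

$$\lambda_1(x^*+u)\le-c_1\min\{\|u\|^2,\|u\|\}\qquad(u\in U_1).$$

By (a), there is $\omega>0$, depending only on $C_0$, with $x^*-\omega s\in\mathcal G$. Then

$$x^*+\omega(u+v)=\omega(s+u+v)+(x^*-\omega s)\in\mathcal K.$$

Thus $\lambda_1(x^*+\omega u)\ge-C\varepsilon$, and the bound on $u$ follows. ∎

### 5.2. The Central Path and the Spectrum

**Theorem 5.2.** *For a pointed hyperbolicity cone with $F=-\log\pi$, the following statements are equivalent.*

1. *A strictly complementary solution exists.*
2. *The central path extends analytically to $\mu=0$.*
3. *For some $\bar x$, we have $x(\mu)=\bar x+O(\mu)$.*

*When they hold, $\hat K_3$ has $d$ eigenvalues of order $\mu$, and all others have order $1$. Moreover, an error bound of order one holds at every point of $\operatorname{ri}\mathcal S$.*

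*Proof.* Clearly 2 implies 3.

Suppose that 3 holds, and let $\bar z$ be a limit point of $z(\mu)$. For $z'\in\mathcal K^*\cap\bar x^\perp$, (2.2c) gives $\|z'\|_{W^{-1}}=O(\sqrt\mu)$. By (2.2b), $z(\mu)-\epsilon z'\in\mathcal K^*$ for a fixed $\epsilon>0$. In the limit, $\bar z-\epsilon z'\in\mathcal K^*\cap\bar x^\perp$. Since $z'$ was arbitrary, 1 holds.

Now assume 1. We rescale the path so that the implicit function theorem applies, as is done in the semidefinite case (Preiß and Stoer, 2004).

*Step 1: bounded coordinates.* Let $L=\operatorname{Null}(J)$. Choose $U_1$ and $U_2$ so that $L$ is the direct sum of its intersections with $U_0$, $U_1$ and $U_2$. Write $L\cap U_0=L_0\oplus L_1$, where $L_0=L\cap U_0\cap\operatorname{Null}(H)$. With $\tau=\sqrt\mu$, define $\xi=(s_0,s_1,u,v)$ by

$$x=x^*+s_0+\tau(s_1+u)+\tau^2v,\qquad\xi\in L_0\times L_1\times(L\cap U_1)\times(L\cap U_2).\tag{5.1}$$

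Put $s=x^*+s_0+\tau s_1$. On the path, (2.1) gives

$$(z^*)^Tv\le\nu,\qquad\|s_1+u+\tau v\|_H^2\le\nu,\qquad z^Tx^*\le\nu\mu.$$

The vectors $s$ and $s_0$ are bounded because the path is. Lemma 5.1(c), applied to $s+\tau u+\tau^2v$, bounds $u$ and $v$. Then $s_1$ is bounded, because $H$ is positive definite on $L_1$.

By (2.2b) and (2.2c), $x-x^*/\nu\in\mathcal K$ and $x-c_2\mu e\in\mathcal K$ for some $c_2>0$. Hence

$$\lambda_j(x)\ge\max\{\lambda_j(x^*)/\nu,\ c_2\mu\}.$$

On the other hand, Lemma 5.1(b) gives $\prod_j\lambda_j(x)=\pi(x)=O(\mu^\ell)$. Therefore

$$\lambda_j(x)=\Theta(\tau^2)\ \ (j\le\ell),\qquad\lambda_j(x)=\Theta(1)\ \ (j>\ell),\qquad P(s,u,v,\tau)=\Theta(1).\tag{5.2}$$

*Step 2: the limiting Hessian is positive definite.* Take a sequence $\tau_i\downarrow0$ along which $\xi\to\bar\xi$ and $(s,u,v)\to(\bar s,\bar u,\bar v)$. By (5.2), $\varphi=-\log P$ is analytic near $(\bar s,\bar u,\bar v,0)$. Let $G$ be its Hessian in $(s,u,v)$ at that point. For $h=(h_0,h_1,h_2)\in U_0\times U_1\times U_2$, Lemma 5.1(b) gives

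$$\|h_0+\tau h_1+\tau^2h_2\|^2_{\nabla^2F(x)}\ \longrightarrow\ h^TGh\tag{5.3}$$

along the sequence, uniformly for bounded $h$. Thus $G\succeq0$.

Suppose $h^TGh=0$. By (2.2b), for every real $R$ and all large $i$,

$$(s+Rh_0)+\tau(u+Rh_1)+\tau^2(v+Rh_2)\in\mathcal K.$$

In the limit, $\bar s+Rh_0\in\mathcal K$ for all $R$, so $h_0=0$ by pointedness. Pairing with $z^*$ gives $(z^*)^T(\bar v+Rh_2)\ge0$ for all $R$, so $(z^*)^Th_2=0$. Lemma 5.1(c) now bounds $\bar u+Rh_1$ and $\bar v+Rh_2$ independently of $R$. Hence $h=0$, and $G\succ0$.

*Step 3: analyticity in $\tau$.* Let $f$ be the objective of (1.1a), and define

$$\Psi(\xi,\tau)=(z^*)^Tv+\tfrac12\|s_1+u+\tau v\|_H^2+\varphi(x^*+s_0+\tau s_1,u,v,\tau).$$

This function is analytic near $(\bar\xi,0)$. For $\tau\ne0$ it equals $f/\tau^2-\log\pi$ in the coordinates (5.1), up to a term independent of $\xi$. Central points are therefore critical points, and $\nabla_\xi\Psi(\bar\xi,0)=0$ by continuity.

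The Hessian in $\xi$ at $(\bar\xi,0)$, as a quadratic form in $(s_0,s_1,u,v)$, is

$$\|s_1+u\|_H^2+\|(s_0,u,v)\|_G^2,$$

which is positive definite. The analytic implicit function theorem gives a unique analytic branch of critical points through $(\bar\xi,0)$. Let $\hat x(\tau)$ be the corresponding curve in (5.1).

This curve passes through the central points at $\tau_i$ for large $i$, and $\pi(\hat x(\tau))\ne0$ for small $\tau\ne0$. It therefore stays in $\operatorname{int}\mathcal K$ for small $\tau>0$. By convexity of the barrier problem, $\hat x(\tau)=x(\tau^2)$ there. In particular, (5.3) holds along the whole path.

*Step 4: analyticity in $\mu$.* The elementary symmetric functions of the numbers $\lambda_j(\hat x(\tau))$ are analytic in $\tau$, since they are polynomials in $\hat x(\tau)$. By (5.2), each is positive for small $\tau>0$ and has even order in $\tau$. Each is therefore positive for small $\tau<0$ as well. For such $\tau$ we have $\pi(\hat x(\tau)+te)>0$ for all $t\ge0$, so $\hat x(\tau)\in\operatorname{int}\mathcal K$. It is again the central point with parameter $\tau^2$.

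Thus $\hat x$ is even in $\tau$, and $x(\mu)$ is analytic at $\mu=0$. The vector $z=\mu\nabla\pi(x)/\pi(x)$ is a bounded quotient of analytic functions, so it is analytic. So is $y$, because $J$ has full row rank. This proves 2.

*Step 5: the spectrum.* By (5.3), uniformly in $h_j\in U_j$,

$$\|h_0+h_1+h_2\|_W^2=\Theta\big(\mu\|h_0\|^2+\|h_1\|^2+\|h_2\|^2/\mu\big).\tag{5.4}$$

Suppose $\sigma_{d+1}\to0$ along a sequence. There are then unit vectors $(\Delta x,\Delta y)\in\mathcal D^\perp$ whose images under $M$ tend to zero, and we may assume that they converge to $(a,a')$. We have

$$\|\Delta x\|_H^2+\|\Delta x\|_W^2\to0,\qquad J\Delta x\to0.$$

By (5.4), $a\in L_0$. For $h\in\Lambda$, (5.4) also gives $|h^TW\Delta x|\le\|h\|_W\|\Delta x\|_W\to0$. The first block row of $M$ then shows that $J^Ta'\in\Lambda^\perp=\operatorname{span}\mathcal C$.

Lemma 5.1(a) and strict complementarity imply that, for small $\epsilon$,

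$$x^*+\epsilon a\in\mathcal G,\qquad z^*-\epsilon J^Ta'\in\mathcal C.$$

Hence $w^*+\epsilon(a,a')\in\mathcal S$. This contradicts the fact that $(a,a')$ is a unit vector in $\mathcal D^\perp$. So $\sigma_{d+1}=\Omega(1)$, and Theorem 4.1 gives the remaining assertions. ∎

The error bound does not involve $F$. By Theorem 4.1, the statement about the spectrum therefore holds for every logarithmically homogeneous self-concordant barrier on $\mathcal K$.

## 6. Examples

In the first two examples we omit the constant factor that normalizes $\|A\|$.

**Example 6.1 (Bounded conditioning without regularity).** Minimize $\frac12(x_1^2+x_2^2)$ subject to $x_1-x_2=0$ and $x\ge0$. The unique solution is $(x,y,z)=0$. Both strict complementarity and linear independence of the active constraints fail there, and the unscaled 3×3 matrix is singular. On the central path, however, $x=z=(\sqrt\mu,\sqrt\mu)$ and $W=I$. So $\hat K_3$ is constant and nonsingular.

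**Example 6.2 (The exponent $\frac13$ is attained).** Minimize $t$ subject to

$$X=\begin{bmatrix}1&u\\u&v\end{bmatrix}\succeq0,\qquad X'=\begin{bmatrix}u&v\\v&t\end{bmatrix}\succeq0.$$

The dual problem is to minimize $s$ subject to

$$Z=\begin{bmatrix}s&-a'\\-a'&2a\end{bmatrix}\succeq0,\qquad Z'=\begin{bmatrix}2a'&-a\\-a&1\end{bmatrix}\succeq0.$$

Both problems are strictly feasible. In the unique solution, all six parameters vanish. The point $(u,v,t)=(g^{1/3},g^{2/3},g)$, paired with the dual solution, lies in $\mathcal L(g)$. Thus $r_1(g)=\Omega(g^{1/3})$.

Conversely, consider a point of $\mathcal N(g,\eta)$ with $\eta\le g^{2/3}$ and $g$ small. Using the solution in (2.4) gives $X'_{22}+Z_{11}\le g$. Put $u=X'_{11}$. Semidefiniteness and the linear constraints, which hold to within $O(\eta)$, give

$$|X'_{12}|\le\sqrt{ug},\qquad X_{12}^2\le2X_{22}\le2\sqrt{ug}+C\eta,\qquad u\le|X_{12}|+C\eta.$$

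Hence $u=O(g^{1/3})$. The same chain of inequalities, starting from $|Z_{12}|\le\sqrt{gZ_{22}}$, gives $Z_{22}=O(g^{1/3})$. All variables are then within $O(g^{1/3})$ of the solution. Therefore $r_1(g)=\Theta(g^{1/3})$, and Theorem 3.4 gives $\kappa(\hat K_3)=\Theta(\mu^{-1/3})$.

**Example 6.3 (The factors $\nu$ in (3.1) are necessary).** Fix $n\ge3$ and a sufficiently small $\mu$, and let $t=\mu^{3/4}$. Minimize $tx_3+x_4+\dots+x_n$ subject to $\frac12(x_1+x_2)=1$ and $x\ge0$. With the logarithmic barrier,

$$\nu=n,\qquad W=\operatorname{diag}(\mu,\mu,t^2/\mu,1/\mu,\dots,1/\mu),\qquad \sigma_1=\mu,\qquad\sigma_2=t^2/\mu.$$

For $\eta\le g$, use the solution $\bar x=(1,1,0,\dots,0)$ in (2.4). This shows that $\mathcal N(g,\eta)$ has diameter less than $4$. Hence $r_1(g)\le2$, and $\sigma_1\le4g/(\nu r_1(g)^2)$.

On the other hand, $\mathcal L(g)$ contains a disc of radius $g/(2t)$, in the directions $e_1-e_2$ and $e_3$. Hence $\sigma_2\ge\nu g/(4r_2(g)^2)$. Both sides of (3.1) are thus attained up to absolute constants.

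## 7. Concluding Remarks

For a strictly feasible cone program with independent constraints, the equilibrated unreduced matrix is ill conditioned only to the extent that the problem is sensitive to its data. Its eigenvalues record the dimension of the solution set and the order of the error bound, whichever barrier is used. The correspondence can be used in both directions. Known error bounds give spectral information, as in Remark 1. Estimates of the barrier Hessian give error bounds, as in Theorem 5.2.

The results have limits. They concern the central path and scaling matrices that are spectrally equivalent to those on it. They describe $\hat K_3$ and $K_2$, and they do not rule out better-conditioned systems obtained by rescaling the unknowns, such as that of Chiu and Zhang (2024). Applying $\tilde X$ and $\tilde Z^{1/2}$ is inexpensive when the spectral decomposition of $W$ is available, as it is for symmetric cones with their standard barriers, but it may be costly otherwise. Finally, we have not analyzed rounding errors or particular iterative solvers.
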